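# One Mini-batch Sequence for All Batch Sizes: Hierarchical Robust Partitioning of Arbitrary Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most mini-batches of a randomly ordered data set have typical quality, but the worst ones lie far out in the tail. We prove that one fixed order can avoid the tail at all batch sizes at once, however quality is measured. For any set function and any hierarchy of block sizes, there is an order in which every block at every level, after the removal of one element, is at least as good as a constant fraction of the random batches of its size. The constant is absolute, and neither submodularity nor monotonicity is assumed. A similar guarantee holds for every window of consecutive elements, at every length and offset, if an $\varepsilon$ fraction of the window may be removed. For fixed $\varepsilon$, the order is found with a nearly linear number of function evaluations. For monotone submodular functions with small elements, this gives a $(1-1/e-o(1))$-approximation to robust partitioning at all levels simultaneously, with no loss in the depth.

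## 1 Introduction

Wang et al. (2019) proposed replacing random mini-batches by a sequence that is computed once and contains no poor batch. They score a batch by a monotone submodular function $f$ on the ground set $V$, and partition $V$ recursively into blocks of sizes $k_1>\dots>k_r$. Under a balance assumption with parameter $\tau\ge2$, their worst block at the last level achieves the ratio
$$\Big(\frac{\tau-1}{2\tau-1}\Big)^r\frac{k_r}{|V|}.$$
This ratio decays with both the depth and the number of batches. Their comparison with random sequences is experimental.

We study the question behind that comparison: *can every batch of a fixed sequence be as good as a typical random batch?* A satisfactory answer should not depend on a submodular proxy for quality. It should also remain valid when the batch size changes, when gradients are accumulated, or when the sequence is read from another starting point.

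Standard probabilistic tools do not give such an answer. A union bound loses a factor equal to the number of batches. The Lovász local lemma does not apply directly, because a long window overlaps unboundedly many short ones, each of which is poor with constant probability. Working level by level can multiply the fraction of poor batches at every level.

We give a positive answer, with three contributions.

1. For an **arbitrary** set function, one order serves all levels of a hierarchy and all sliding windows (Theorem 1).
2. We give a hierarchical algorithm that finds this order. It even allows a different criterion for each block (Theorem 2).
3. We derive depth-independent guarantees for robust submodular partitioning and for uniform gradient error (Theorems 3 and 4).

The main idea concerns the one removable element. A single element can spoil every batch that contains it, and its effect doubles whenever its block is halved. Once one removal is allowed, the effect of any element is bounded by a second failure probability, which we track together with the first. A combination of the two changes by only a constant factor over any number of rounds of subsampling.

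## 2 Related Work

**Robust submodular partitioning.** Wei et al. (2015) study the one-level problem, and Wang et al. (2021) treat constrained versions. For identical monotone submodular valuations, Boehmer (2026) gives a $2/5$-approximation, and beating $1-1/e$ is NP-hard (Khot et al., 2008). These results fix the number of blocks. Orders obtained by balancing gradients (Lu et al., 2022) control sums of vectors rather than general set functions.

**Comparison with random sets.** Babichenko et al. (2024) introduced quantiles of a random bundle as a benchmark for monotone valuations. They reduced the feasibility of a constant quantile to a case of the rainbow Erdős matching conjecture. Jain et al. (2026) obtained an unconditional result for a thinned benchmark, and Ling (2026) proves the conjecture for all sufficiently large parameters. This work concerns a single family of disjoint sets, and we do not claim the one-level case of our theorems as new. To our knowledge, no such guarantee was known for hierarchies of unbounded depth or for overlapping windows of all lengths. Our proofs do not use the matching results.

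**Techniques.** Applying the local lemma repeatedly, from coarse scales to fine ones, goes back at least to Leighton et al. (1994); see also Feige (2008). Lemma 1 is a level-one inequality in the spirit of the global functions of Keevash et al. (2024). Its proof follows the entropy arguments of Impagliazzo et al. (2014) and Anari et al. (2022). Lemma 2 was suggested by hypercontractivity for monotone functions on Poisson space (Nourdin et al., 2020). Lemma 3 uses Kneser graph eigenvalues as Frankl and Kupavskii (2022) do.

## 3 Robust Partitioning against Random Mini-batches

Let $n=|V|\ge2$. An *order* is a bijection $\pi:\mathbb Z_n\to V$. A *window* $W$ is a nonempty set of cyclically consecutive positions, and $\pi(W)$ is its *content*.

Block sizes are integers $n=k_0>k_1>\dots>k_r\ge1$, each dividing the previous one. We allow $r=0$. The *blocks of level $i$* are the windows $\{ak_i,\dots,(a+1)k_i-1\}$. Let $R_s$ denote a uniformly random $s$-subset of $V$.

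**Definition 1.** For $f:2^V\to\mathbb R$, a set $S$ is *$\delta$-good* if $\Pr[f(R_{|S|})\le f(S)]\ge\delta$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/2$ and $\delta=c\varepsilon^{24}$. For every $f:2^V\to\mathbb R$ and all block sizes, there is an order $\pi$ such that:*

*(a) for every block $W$ of every level, $\pi(W)\setminus\{v\}$ is $\delta$-good for some $v\in\pi(W)$;*

*(b) for every window $W$, the set $\pi(W)$ has a $\delta$-good subset of size at least $\lfloor(1-\varepsilon)|W|\rfloor$.*

*A randomized polynomial-time algorithm finds such an order with probability at least $2/3$, using $n\cdot\mathrm{poly}(1/\varepsilon,\log n)$ evaluations of $f$.*

Taking $\varepsilon=1/2$ gives (a) with an absolute constant $\delta$. If $f$ is monotone, nothing has to be removed. Every block of size $k$ is then at least as good as a $\delta$ fraction of the batches of size $k-1$. Every window of length $k$ compares in the same way with the batches of size $\lfloor(1-\varepsilon)k\rfloor$.

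Appendix E shows that the one element in (a) is necessary, that a bounded number of removals cannot suffice in (b), and that a random order fails (a).

## 4 Hierarchical Partitioning with Look-ahead

**Definition 2.** Let $b\ge2$ be an integer and $H=\lceil\log_b n\rceil$. A *$b$-grid* is a sequence $\mathcal P_0,\dots,\mathcal P_H$ of partitions of $\mathbb Z_n$ into windows, called *cells*, such that:

- each partition refines the next, and $\mathcal P_H=\{\mathbb Z_n\}$;
- for $h<H$, every cell of $\mathcal P_h$ has size strictly between $b^h/2$ and $2b^h$.

A window is *aligned at height $h<H$* if it is a union of cells of $\mathcal P_h$ and has length at most $b^{h+2}$. We fix one such height for each aligned window.

The *density* of a family of $s$-sets in a set $A$ is the fraction of the $s$-subsets of $A$ that belong to the family.

**Theorem 2.** *There is an absolute constant $b_0$ such that the following holds for every $b$-grid with $b\ge b_0$. For each aligned window $I$, let $\mathcal B_I$ be any family of $(|I|-1)$-sets of density at most $b^{-24}$ in $V$. Then there is an order $\pi$ such that every aligned $I$ has an element $v\in\pi(I)$ with $\pi(I)\setminus\{v\}\notin\mathcal B_I$.*

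Let $\mathcal B_I^+$ be the family of $|I|$-sets all of whose $(|I|-1)$-subsets lie in $\mathcal B_I$. We say that $I$ *fails* if $\pi(I)\in\mathcal B_I^+$. Windows of length $1$ or $n$ cannot fail, so the algorithm ignores them.

A *state at height $t$* specifies the content $A_Q$ of every cell $Q\in\mathcal P_t$. Let $p_I^t$ be the probability that $I$ fails in a uniformly random order consistent with this state. Let $\alpha_I(A)$ and $\beta_I(A)$ be the densities of $\mathcal B_I^+$ and $\mathcal B_I$ in $A$. Our potential is
$$Z_I(A)=\alpha_I(A)+\frac{\beta_I(A)}{\lambda}+\frac1{\lambda^2},\qquad\lambda=b^{12}.\tag{1}$$

Round $t$ refines a state at height $t+1$ to a state at height $t$. In that round, the cells of $\mathcal P_{t+1}$ are called *parents*.

**Definition 3.** Round $t$ has the following *tests* for each height $h\le t$. Here $j=t-h$, and $I$ ranges over the aligned windows of height $h$.

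- **T1.** If $j\ge20$ and $I$ lies in a cell $Q\in\mathcal P_t$ with parent $P$, require $Z_I(A_Q)\le e^{1/j^2}Z_I(A_P)$.
- **T2.** If $j\ge20$ and $I$ lies in no cell of $\mathcal P_t$, require $p_I^t\le p_I^{t+1}+j\,b^{4-j/2}$.
- **T3.** If $1\le j\le19$, require for each parent $P$ that $\sum_I p_I^t\le2000\sum_I p_I^{t+1}$, where both sums run over the windows that start in $P$.
- **T4.** If $j=0$, require $p_I^t\le0$.

**Algorithm 1: Hierarchical Partitioning with Look-ahead**

```
Place V in the single cell of height H
for t = H-1, ..., 0 do
    Split the content of each parent uniformly at random among
        its children, giving each child as many elements as its size
    while some test of round t is violated do
        Redraw the splits of the parents on which that test depends
Return the order given by the state at height 0
```

Tests T1 and T2 protect windows that will be decided much later. The losses they permit are summable in $j$, which is why the depth does not appear in the result.

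## 5 Submodular Objectives and Gradient Errors

Let $\mathrm{OPT}_k$ be the largest value of $\min_i f(A_i)$ over partitions of $V$ into $\lceil n/k\rceil$ sets $A_i$ of size at most $k$.

**Theorem 3.** *Let $f$ be monotone submodular with $f(\emptyset)=0$. Put $\Delta=\max_v f(\{v\})$ and $C_\varepsilon=1+\sqrt{2\ln(2/\delta)}$. In the order of Theorem 1, every block $W$ of every level satisfies*
$$f(\pi(W))\ge(1-1/e)\,\mathrm{OPT}_{|W|}-C_\varepsilon\sqrt{\Delta\,\mathrm{OPT}_{|W|}}.$$
*Every window satisfies the same bound with $1-1/e-\varepsilon$ in place of $1-1/e$. Moreover, for every window $W$ and every $k\le n$,*
$$f(\pi(W))\ge\big(1-2\delta^{-1}e^{-\lfloor(1-\varepsilon)|W|\rfloor/k}\big)\,\mathrm{OPT}_k.$$

The last bound needs no assumption on $\Delta$. Simultaneously for all $k$, every window longer than a fixed multiple of $k$ has value at least $0.99\,\mathrm{OPT}_k$. Without longer windows or an additive term, no constant ratio is possible even for two levels (Appendix E).

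The next consequence uses a criterion that is not monotone.

**Theorem 4.** *Let $(g_v)_{v\in V}$ be vectors in any normed space, with $\|g_v\|\le\sigma$ and $\mathbb E\|\sum_{v\in R_s}g_v\|\le\sigma\sqrt s$ for all $s$. There is an order in which every window $W$ satisfies $\|\sum_{v\in\pi(W)}g_v\|\le C\sigma\sqrt{|W|}$, where $C$ is an absolute constant.*

For example, let $g_v$ be the gradient of the loss on sample $v$ minus the full gradient, and let the norm take a supremum over model parameters. If random batches of size $k$ have uniform gradient error $\sigma/\sqrt k$ on average, then every window of length $k$ in one fixed order has error $O(\sigma/\sqrt k)$.

## 6 Conclusion

A fixed sequence can avoid the lower tail of random sampling at all scales, under any criterion on batches. Our constants are far too large for practical use, and we make no claim about training speed. Two questions remain open: the best $\delta$ in Theorem 1(a), and whether (b) holds with a fixed $\delta$ and $o(|W|)$ removals.

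## A Efficiency of Algorithm 1

Let $\zeta=b^{-24}/H$. A test *passes with tolerance $\zeta$* if its left side exceeds its right side by at most $\zeta$. Appendix C proves that this tolerance suffices. It also proves that each parent is redrawn $O(1)$ times in expectation.

Assume membership oracles for the families $\mathcal B_I$. For each test, estimate the left side minus the right side to accuracy $\zeta/2$ by sampling. Report a violation when the estimate exceeds $\zeta/2$. While the estimates are accurate, every reported violation is real, and every other test passes with tolerance $\zeta$.

By (5) below, each test involves $\mathrm{poly}(b)$ probabilities. By Hoeffding's inequality, $\mathrm{poly}(b,\log n)$ samples per probability make the chance of an inaccurate estimate smaller than any fixed power of $1/(nb)$. One sample for a window $I$ of height $h$ costs at most $|I|\le b^{h+2}$ queries.

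In round $t$, the tests that depend on a given parent involve windows starting in $O(b)$ parents. By (5), checking all of them costs $b^t\,\mathrm{poly}(b,\log n)$ queries. We check them once at the start and again whenever that parent is redrawn. There are $O(n/b^t)$ parents and $H$ rounds. Hence the expected number of queries, up to the first inaccurate estimate, is $n\cdot\mathrm{poly}(b,\log n)$.

Stop the run at ten times this bound. Markov's inequality and a union bound over the estimates give success probability at least $3/4$. The running time is polynomial in $n$ and $b$.

## B Proof of Theorem 1

*Proof.* We deduce the theorem from Theorem 2, with $b=\max\{b_0,\lceil4/\varepsilon\rceil\}$ and $\delta'=b^{-24}/3$. Choose $c$ so that $\delta\le\delta'$ for all $\varepsilon$.

We first build a grid in which every block is aligned. By appending a level, assume $k_r=1$. For $h<H$, let $i$ satisfy $k_i\le b^h<k_{i-1}$, and let $w$ be the largest number of the form $2^ak_i$ that is at most $b^h$. Cut each block of level $i-1$ from the left into pieces of length $w$, and merge any shorter remainder into the preceding piece. This defines $\mathcal P_h$. Its cells have sizes in $[w,2w)\subset(b^h/2,2b^h)$.

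These partitions are nested. Let $h<h'<H$, and let $i',w'$ be the parameters of $h'$. If $i'=i$, then $w$ divides $w'$, so every cut at height $h'$ is a cut at height $h$. If $i'<i$, every cut at height $h'$ is a multiple of $k_{i-1}$, and is again a cut at height $h$. A block of size $k>1$ is aligned at the height $h$ with $b^h<k\le b^{h+1}$, and a singleton is aligned at height $0$.

Let $\mathcal B_I$ consist of the $(|I|-1)$-sets that are not $\delta'$-good. If this family is nonempty, applying Definition 1 to its member of largest value shows that its density is below $\delta'$. Theorem 2 therefore gives an order in which every aligned window has a $\delta'$-good content after one removal. This proves (a).

For (b), let $k=|W|$. If $k\le b^2$ or $k=n$, then $I=W$ is aligned. Otherwise, choose $h$ with $b^{h+1}<k\le b^{h+2}$, and let $I$ be the union of the cells of $\mathcal P_h$ contained in $W$. This window is aligned, and
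$$|I|>k-4b^h>(1-\varepsilon)k.$$
In both cases $|I|-1\ge\lfloor(1-\varepsilon)k\rfloor$, which proves (b).

For the algorithm, draw $O(\delta'^{-2}\log n)$ samples of $f(R_s)$ for each $s<n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ all the empirical distribution functions are uniformly within $\delta'$ of the true ones. Let $\theta_s$ be the smallest value at which the empirical distribution function for size $s$ reaches $2\delta'$. The $s$-sets with $f<\theta_s$ then have density at most $3\delta'=b^{-24}$, and every other $s$-set is $\delta'$-good. Apply Appendix A to these families. □

## C Proof of Theorem 2

*Proof.* Lemmas 1–3 bound the effect of one random refinement. Lemma 4 bounds the accumulated effect of earlier rounds, and Lemma 5 is the local lemma. Throughout, $b$ exceeds a sufficiently large absolute constant.

**Lemma 1.** *Let $s\ge1$, and let $\mathcal F$ be a family of $s$-subsets of $A$ with density $\gamma$. Let $\gamma_v$ be its density among the $s$-subsets that contain $v$. If $\gamma_v\le M$ for all $v$, then for uniform $v\in A$,*
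$$\mathbb E_v(\gamma_v-\gamma)^2\le\frac{2M}{s}\,\gamma\ln\frac1\gamma.$$

*Proof.* Assume $\gamma>0$ and put $x_v=\gamma_v/\gamma$, so that $\mathbb E_vx_v=1$. A uniform member $S$ of $\mathcal F$ contains $v$ with probability $sx_v/|A|$. Let $U$ be a uniform $s$-subset of $A$. Maclaurin's inequality gives $\mathbb E\prod_{v\in U}x_v\le(\mathbb E_vx_v)^s=1$. By Jensen's inequality,
$$s\,\mathbb E_v[x_v\ln x_v]=\mathbb E\ln\prod_{v\in S}x_v\le\ln\Big(\frac1\gamma\,\mathbb E\prod_{v\in U}x_v\Big)\le\ln\frac1\gamma.$$
The function $y\mapsto y\ln(y/\gamma)-y+\gamma$ and its derivative vanish at $\gamma\le M$. Its second derivative is at least $1/M$ on $(0,M]$. Hence
$$(\gamma_v-\gamma)^2\le2M\gamma\,(x_v\ln x_v-x_v+1).$$
Averaging over $v$ proves the lemma. □

**Lemma 2.** *Let $k=|I|\ge2$, and let $A'$ be a uniform $N'$-subset of $A$, where $N'\ge2k$. For $0<\eta\le1$,*
$$\Pr\big[Z_I(A')>e^\eta Z_I(A)\big]\le\exp\Big(-\frac{\eta^2N'}{288\,k\lambda\ln\lambda}\Big).$$

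*Proof.* Obtain $A'$ by deleting uniformly random elements one at a time. Consider a step in which $v$ is deleted from a set $D$ of size $N>N'$. Write $\alpha,\beta,Z$ for the values at $D$.

For a family of $s$-sets with $s\le k$, use the notation of Lemma 1 on $D$. Its density $\gamma(D-v)$ in $D\setminus\{v\}$ satisfies $\gamma=\frac sN\gamma_v+(1-\frac sN)\gamma(D-v)$. Therefore
$$\gamma(D-v)-\gamma=\frac{s}{N-s}(\gamma-\gamma_v),\qquad\frac s{N-s}\le\frac{2s}N\le1.\tag{2}$$
It follows that $X=Z_I(D-v)/Z-1$ has mean zero and satisfies $X\le2k/N$.

We next bound $\mathbb EX^2$. For $0<\theta\le1/e$ and $\gamma\in[0,1]$, we have $\gamma\ln(1/\gamma)\le(\gamma+\theta)\ln(1/\theta)$. This is immediate for $\gamma\ge\theta$, and follows for $\gamma<\theta$ because $y\ln(1/y)$ increases on $[0,1/e]$. Taking $\theta=\lambda^{-2}$ and $\theta=\lambda^{-1}$ gives
$$\alpha\ln\frac1\alpha\le2Z\ln\lambda,\qquad\beta\ln\frac1\beta\le\lambda Z\ln\lambda.\tag{3}$$

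The removable element enters here. If $v\in S\in\mathcal B_I^+$, then $S\setminus\{v\}\in\mathcal B_I$. Together with (2), this gives
$$\alpha_v\le\beta_I(D-v)\le2\beta\le2\lambda Z.$$
Apply Lemma 1 to $\mathcal B_I^+$ with $M=2\lambda Z$, and to $\mathcal B_I$ with $M=1$. Using (2), (3) and $\lambda^{-2}\le Z$, we obtain
$$\mathbb E\big(\alpha_I(D-v)-\alpha\big)^2\le\frac{32k\lambda\ln\lambda}{N^2}Z^2,\qquad
\frac{\mathbb E\big(\beta_I(D-v)-\beta\big)^2}{\lambda^2}\le\frac{8k\lambda\ln\lambda}{N^2}Z^2.$$
The triangle inequality in $L^2$ yields $\mathbb EX^2\le72k\lambda\ln\lambda/N^2$.

Let $q=\eta N'/(144k\lambda\ln\lambda)$. Then $qX\le1$, so $(1+X)^q\le e^{qX}\le1+qX+q^2X^2$. Take conditional expectations at each step, and use $\sum_{N>N'}N^{-2}\le1/N'$. This gives
$$\mathbb E\,Z_I(A')^q\le Z_I(A)^q\exp\big(72q^2k\lambda\ln\lambda/N'\big).\tag{4}$$
Markov's inequality completes the proof. □

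**Lemma 3.** *Fix a state at height $t+1$, and split the parents independently and uniformly. If $I$ is subject to T2, then $\mathbb Ep_I^t=p_I^{t+1}$ and $\mathrm{Var}(p_I^t)\le2b^{2-j}$.*

*Proof.* Generate the new state from a uniform order $\pi$ consistent with the old state. The statement about the mean is then the tower property, and holds for every window.

The window $I$ is shorter than every cell of $\mathcal P_t$, so it meets exactly two of them. Both have size at least $T|I|$, where $T=\lfloor b^{j-2}/2\rfloor$. Choose disjoint sets of positions $I_1,\dots,I_T$ in these two cells, each having as many positions in each cell as $I$ has. Let $\xi_a$ be the indicator of $\pi(I_a)\in\mathcal B_I^+$. Given the new state, every $\xi_a$ has mean $p_I^t$. Hence
$$\mathrm{Var}(p_I^t)\le\mathrm{Var}\Big(\frac1T\sum_a\xi_a\Big).$$

The Kneser graph joins disjoint $s$-subsets of an $N$-set. For $N>2s$, its normalized adjacency operator has norm $s/(N-s)$ on functions of mean zero (Lovász, 1979). If the two cells have the same parent, then for $a\ne a'$ the pair $(\pi(I_a),\pi(I_{a'}))$ is a uniform directed edge of a Kneser graph. If they have different parents, it is a uniform directed edge of the tensor product of two Kneser graphs. In either case, the norm on functions of mean zero is at most $1/(T-1)$.

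Thus $\mathrm{Cov}(\xi_a,\xi_{a'})\le\mathrm{Var}(\xi_1)/(T-1)$. The variance of the average is at most $2\,\mathrm{Var}(\xi_1)/T\le1/(2T)\le2b^{2-j}$. □

We need two counts. An aligned window of height $h$ consists of at most $2b^2$ cells of $\mathcal P_h$. For $u\ge h$, a cell of $\mathcal P_u$ contains at most $4b^{u-h}$ such cells. So, among the aligned windows of height $h$,
$$\text{at most }8b^{u-h+2}\text{ start in a given cell of }\mathcal P_u,\tag{5}$$
$$\text{at most }4b^4\text{ cross a given cut between cells of }\mathcal P_u.\tag{6}$$

**Lemma 4.** *Suppose that all tests of rounds $H-1,\dots,h+1$ pass with tolerance $\zeta=b^{-24}/H$. Then for every $P\in\mathcal P_{h+1}$,*
$$\sum_{I\text{ of height }h\text{ starting in }P}p_I^{h+1}\le C_1b^{-2},\qquad C_1=160\cdot2001^{19}.$$

*Proof.* Put $u=\min\{h+20,H\}$. For a window $I$ of height $h$, let $t_I$ be the smallest height $t\ge u$ at which $I$ lies in a single cell, and let $Q$ be that cell.

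Deleting a random element from a random $|I|$-set shows that $\alpha_I(V)\le\beta_I(V)$. Hence $Z_I(V)\le3b^{-24}$. All rounds from $H-1$ down to $t_I$ apply T1 to $I$. Since $\sum_{j\ge20}j^{-2}\le1/19$,
$$p_I^{t_I}=\alpha_I(A_Q)\le Z_I(A_Q)\le e^{1/19}(3b^{-24}+H\zeta)\le8b^{-24}.$$
If $t_I>u$, then rounds $t_I-1,\dots,u$ apply T2, and
$$p_I^u\le8b^{-24}+H\zeta+\sum_{j\ge20}j\,b^{4-j/2}\le22b^{-6}.$$

Now sum $p_I^u$ over the windows that start in one cell of $\mathcal P_u$. Those with $t_I>u$ cross the cut at the end of that cell. By (5) and (6), the sum is at most
$$8b^{22}\cdot8b^{-24}+4b^4\cdot22b^{-6}\le160b^{-2}.$$
At most 19 further rounds lead to height $h+1$, and each applies T3. The sum for a child is part of the sum for its parent, and $\zeta\le b^{-2}$. So each of these rounds multiplies the bound by at most 2001. □

**Lemma 5** (Moser and Tardos, 2010). *Consider finitely many events, each determined by between one and three members of a family of independent variables. Suppose that, for each variable, the events depending on it have total probability at most $1/12$. Repeatedly choose any event that occurs and redraw its variables. Then each event $E$ is chosen at most $3\Pr[E]$ times in expectation. In particular, the process ends at an outcome where no event occurs.*

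*Proof.* Moser and Tardos prove the bound $x_E/(1-x_E)$ whenever $\Pr[E]\le x_E\prod_{E'}(1-x_{E'})$ for all $E$, where $E'$ ranges over the other events that share a variable with $E$. Take $x_E=2\Pr[E]\le1/6$. The product is at least $1-2\cdot3/12=1/2$. □

We now prove by downward induction on $t$ that round $t$ can be completed. Assume that all earlier tests pass with tolerance $\zeta$. The variables are the splits of the parents, and the events are the violations of the tests. Fix a parent $P$. We bound the total probability of the violations that depend on its split.

*Tests T1.* Each depends on one parent. By (5), at most $8b^{j+3}$ of them depend on $P$ for each $j$. In Lemma 2 we have $N'/k\ge b^{j-2}/2$ and $\eta=j^{-2}$. So each is violated with probability at most
$$\exp\Big(-\frac{b^{j-14}}{6912\,j^4\ln b}\Big)\le b^{-2j}.$$
The total over $j\ge20$ is $O(b^{-17})$.

*Tests T2.* Each depends on the at most two parents that its window meets. The parent $P$ has at most $4b$ children, so at most $4b+1$ cuts of $\mathcal P_t$ are relevant. By (6), at most $20b^5$ tests depend on $P$ for each $j$. By Lemma 3 and Chebyshev's inequality, each is violated with probability at most $2b^{-6}/j^2$. The total is $O(1/b)$.

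*Tests T3.* The windows involved have length at most $b^{t+1}$. So each test depends only on its own parent and the next two, and at most $3\cdot19$ tests depend on $P$. By Markov's inequality, their total probability of violation is at most $57/2000<1/24$.

*Tests T4.* Here $I$ is a union of cells of $\mathcal P_t$, so $p_I^t\in\{0,1\}$. The test is violated with probability $p_I^{t+1}$. It depends only on the parents containing the first and last positions of $I$, since any other parent that $I$ meets lies inside $I$. A window of length at most $b^{t+2}$ that meets $P$ starts in $P$ or in one of the $2b$ preceding parents. By Lemma 4, the total is at most $(2b+1)C_1b^{-2}=O(1/b)$.

All implied constants are absolute. For large $b_0$, the four totals therefore add up to at most $1/12$. By Lemma 5, round $t$ can be completed, and each parent is redrawn at most $1/4$ times in expectation. This finishes the induction.

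Finally, a window $I$ of height $h$ passes T4 in round $h$ with tolerance $\zeta<1$, so $p_I^h=0$. Later rounds do not change its content. Hence no aligned window fails. □

## D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $V_p$ contain each element independently with probability $p$, and let $F(p)=\mathbb Ef(V_p)$. Fix $k$, and put $m=\lceil n/k\rceil$ and $\mathrm{OPT}=\mathrm{OPT}_k$. We may assume $\mathrm{OPT}>0$.

Apply submodularity and monotonicity to each part of an optimal partition. This gives $\sum_v[f(S\cup\{v\})-f(S)]\ge m(\mathrm{OPT}-f(S))$ for every $S$. Thus $m(\mathrm{OPT}-F)\le F'\le n\Delta$, and we obtain the standard bound
$$F(p)\ge(1-e^{-pm})\,\mathrm{OPT}.\tag{7}$$

Suppose that $A=\pi(W)$ has a $\delta$-good subset of size at least $s$. A binomial variable with integer mean has that mean as a median, so $\Pr[|V_{s/n}|\le s]\ge1/2$. By monotonicity,
$$\delta\le\Pr[f(R_s)\le f(A)]\le2\Pr[f(V_{s/n})\le f(A)].\tag{8}$$
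Put $\mu=F(s/n)$. The submodular lower-tail bound (Vondrák, 2010) states that $\Pr[f(V_{s/n})\le\mu-x]\le e^{-x^2/(2\Delta\mu)}$ for $x\ge0$. With (8), it gives
$$f(A)\ge\max\big\{0,\ \mu-\sqrt{2\Delta\mu\ln(2/\delta)}\big\}.\tag{9}$$
The right side is nondecreasing in $\mu$.

For a block of size $k$, take $s=k-1$ and $\kappa=1-1/e$. For a window of length $k$, take $s=\lfloor(1-\varepsilon)k\rfloor$ and $\kappa=1-1/e-\varepsilon$. In both cases, (7) and $F'\le n\Delta$ give $\mu\ge\kappa\,\mathrm{OPT}-\Delta$. If this quantity is nonpositive, so is the claimed lower bound. Otherwise $\Delta\le\sqrt{\Delta\,\mathrm{OPT}}$, and the claim follows from (9).

For the last assertion, let $s=\lfloor(1-\varepsilon)|W|\rfloor$, and suppose $f(A)=(1-\eta)\mathrm{OPT}$ with $\eta>0$. Apply (7) to the monotone submodular function $\min\{f,\mathrm{OPT}\}$. Markov's inequality gives $\Pr[f(V_{s/n})\le f(A)]\le e^{-s/k}/\eta$. By (8), $\eta\le2\delta^{-1}e^{-s/k}$. □

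*Proof of Theorem 4.* Take $b=b_0$ and a grid from Appendix B. Let $\mathcal B_I$ consist of the $(|I|-1)$-sets $S$ with $\|\sum_{v\in S}g_v\|>b^{24}\sigma\sqrt{|S|}$. By Markov's inequality, Theorem 2 applies. In the resulting order, the sum over each aligned window $I$ has norm at most $(b^{24}+1)\sigma\sqrt{|I|}$.

If $W$ is not aligned, choose $h$ with $b^{h+1}<|W|\le b^{h+2}$. For $u\le h$, let $I_u$ be the union of the cells of $\mathcal P_u$ contained in $W$. Then $I_0=W$, and $I_h$ is aligned. For $u<h$, the set $I_u\setminus I_{u+1}$ consists of at most two aligned windows, each shorter than $2b^{u+1}$. The square roots of all these lengths sum to $O(\sqrt{|W|})$. The triangle inequality completes the proof. □

## E Discussion about the Losses in the Guarantees

In the first three examples, there are $m=n/k$ blocks of size $k$.

**One removal is necessary.** Fix $u\in V$ and let $f(S)=|S\setminus\{u\}|$. The block that contains $u$ is $\delta$-good only for $\delta\le1/m$. So Theorem 1(a) is false without the removal, even for monotone modular functions.

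**The constant cannot exceed $1/e$.** Following Babichenko et al. (2024), let $f(S)$ indicate whether $S$ meets a fixed set $T$ of size $m-1$. Some block misses $T$. As $k\to\infty$, the probability that $R_{k-1}$ misses $T$ tends to $(1-1/m)^{m-1}$, which tends to $1/e$ as $m\to\infty$.

**A random order does not suffice.** Use the same function with $|T|=\lfloor\frac12m\ln m\rfloor$. Let $k\to\infty$ and then $m\to\infty$. By the coupon collector bound, some block of a random order misses $T$ with probability tending to one. But $R_{k-1}$ misses $T$ with probability only about $m^{-1/2}$.

**Sliding windows need more removals.** Let $n$ and $k\le n/2$ be even. Label half the elements $+1$ and half $-1$, and let $f(S)$ be the absolute value of the sum of the labels in $S$. In any order, the label sums of the windows of length $k$ are even, average to zero, and change by at most 2 per shift. So one of them is zero. After $d\le k/2$ removals, that window has value at most $d$. The point probabilities of the hypergeometric distribution give $\Pr[f(R_{k-d})\le d]=O((d+1)/\sqrt k)$. Reaching a $\delta$-good set therefore requires $d+1=\Omega(\delta\sqrt k)$.

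**Theorem 3 needs an additive term.** Let $n=2m^2$, $k_1=2m$ and $k_2=m$. Let $f$ be modular, with $m-1$ elements of weight $m^2$, $m$ elements of weight $m$, $m$ elements of weight 1, and all other weights zero. Then $\mathrm{OPT}_{k_1}\ge m^2$ and $\mathrm{OPT}_{k_2}\ge m$.

In any order, some block of level 1 has no element of weight $m^2$. If it has $a$ elements of weight $m$, its value is at most $(a+1)m$. At most $2+(2m-1-a)$ blocks of level 2 then contain an element of weight at least $m$. So at least $a-1$ blocks of level 2 share a total weight of at most $m$. If $a\le\sqrt m+1$, level 1 has ratio $O(1/\sqrt m)$. Otherwise level 2 does.
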